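# How Many Neurons Does the ReLU Distance Law Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gulcu and Güngör [1] showed that a wide ReLU layer with random Gaussian weights transforms squared distances according to an explicit angle-dependent law, up to an additive error $\delta$. On the unit ball of $\mathbb R^n$, Gaussian weights need a width of order $n/\delta^2$ for this. We prove that no other weight matrix, designed or trained, saves more than a constant factor as long as $1/\delta$ is polynomial in $n$. The lower bound loses no logarithm, and it also applies to the law for output angles. We then construct layers of width $o(n/\delta^2)$ whenever $1/\delta$ is superpolynomial in $n$. Hence Gaussian weights have optimal order exactly at polynomial accuracy. For networks of arbitrary architecture, we show that the least output dimension is $n\,\delta^{-2(n-1)/(n+5)}$ up to powers of $\log(1/\delta)$, uniformly in $n$.

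**Index Terms**—Artificial neural networks, dimension reduction, lower bounds, random weights.

## I. Introduction

Networks with random weights are a standard model for studying how layers act on the geometry of data. Giryes, Sapiro and Bronstein [2] analyzed one layer with Gaussian weights and the rectified linear unit (ReLU). Gulcu and Güngör [1] corrected a sign in that analysis, and found that the layer contracts a pair of inputs more strongly when their angle is larger.

The corrected law comes with a sufficient width, of order $\delta^{-4}\omega(K)^4$ for a data set $K$ of Gaussian mean width $\omega(K)$. It comes with no necessary width. One may hope to do much better than Gaussian sampling, since a weight matrix can be chosen to reproduce many moments exactly. Indeed, the distance shrinkage bounds in Corollary 2 of [1] can be met without error by only $2n$ neurons.

Later papers improved the sufficient width. Dirksen et al. [3] treat layers with random biases through the concentration of product processes. Xia and Zhou [4] obtain the law of [1] with relative error at width $C_\delta n$, and leave the optimization of $C_\delta$ open. They also prove that no ReLU layer has condition number below $\sqrt2$, and suggest that random weights "may indeed be an optimal choice for maintaining stable signal propagation through the network layers." That bound does not address the number of neurons.

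Several lower bounds for related problems should be mentioned. The closest is the bound of Bourgain, Lindenstrauss and Milman [5] for approximating a ball by sums of segments. It implies that a layer obeying the law needs $c(n)\delta^{-2(n-1)/(n+2)}$ neurons, but it does not give the dependence on $n$. The bounds in [6] and [7] concern worst-case finite sets and worst-case subspaces of $\ell_p$, rather than one prescribed metric. The bounds for the Gaussian kernel in [8] and [9] need widely spaced inputs and lose a logarithm.

In this work, we determine when the width of the Gaussian layer can be improved. In Section II we prove that every weight matrix needs $c_An/\delta^2$ rows when $\delta\ge n^{-A}$. Section III extends this to the law for angles and to every rotation-invariant distance law. In Section IV we show that the constant must tend to zero as $A$ grows, and we find the optimal exponent for arbitrary networks. Section V discusses the consequences and the remaining gaps.

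## II. Problem Definition and the Width Lower Bound

Let $\rho(t)=\max(t,0)$ act on each coordinate, and let $\mathbb B$ be the unit ball of $\mathbb R^n$, $n\ge2$. The symbols $c,C,\delta_0$ denote positive absolute constants, and $c_A,C_A$ denote positive constants depending only on $A$. Their values may change between lines. With $\theta=\angle(x,y)$, put

$$
\psi(x,y)=\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad
D(x,y)=\frac12\|x-y\|^2-\|x\|\|y\|\psi(x,y).
$$

**Theorem (Theorem 1 in [1]).** *Take $K\subset\mathbb B$, and let $M\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries. For sufficiently large $m$, with high probability, $\|\rho(Mx)-\rho(My)\|^2$ is within $\delta$ of $D(x,y)$ for all $x,y\in K$.*

We call a map $F:\mathbb B\to\mathbb R^m$ *$\delta$-accurate* if

$$
\big|\|F(x)-F(y)\|^2-D(x,y)\big|\le\delta\quad\text{for all }x,y\in\mathbb B. \tag{1}
$$

In the rest of this section, $F(x)=\rho(Wx)$ is $\delta$-accurate for an arbitrary $W\in\mathbb R^{m\times n}$, and $n^{-A}\le\delta\le1/20$ for an integer $A\ge1$. We will define a matrix that is small by (1), but cannot be small when $m$ is small.

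Let $\gamma$ be the uniform probability measure on the sphere $S$ of radius $\sqrt n$. We write $\gamma[f]$ for $\int f\,d\gamma$, and likewise for other measures. A positively homogeneous function of degree two has the same mean under $\gamma$ as under the standard Gaussian measure. The calculation in [1] therefore gives

$$
k(x,y):=\gamma\big[\rho(g^Tx)\rho(g^Ty)\big]=\tfrac12\big(x^Ty+\|x\|\|y\|\psi(x,y)\big),
$$

and $D(x,y)=k(x,x)+k(y,y)-2k(x,y)$. By polarization, any $\delta$-accurate map with $F(0)=0$ satisfies

$$
|\langle F(x),F(y)\rangle-k(x,y)|\le\tfrac32\delta\quad\text{for all }x,y\in\mathbb B. \tag{2}
$$

Write the rows of $W$ as $\sqrt{\lambda_a}\,g_a^T$, with $g_a\in S$ and $\lambda_a\ge0$. Let $\nu$ be the measure with mass $\lambda_a$ at $g_a$, and set $\mu=\nu-\gamma$. From (2), homogeneity and $|t|=\rho(t)+\rho(-t)$, we get

$$
\big|\mu\big[|g^Tx|\,|g^Ty|\big]\big|\le6\delta\|x\|\|y\|\quad\text{for all }x,y\in\mathbb R^n. \tag{3}
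$$

Say that a function $f$ on $S$ has *cost* at most $b$ if it is a finite sum $f(g)=\sum_i\alpha_i\mathbb E|g^Tu_i|$, where the random vectors $u_i$ satisfy $\sum_i|\alpha_i|\,\mathbb E\|u_i\|\le b$. Averaging (3) over independent vectors shows that

$$
|\mu[ff']|\le6\delta bb' \tag{4}
$$

whenever $f$ and $f'$ have costs at most $b$ and $b'$.

We use two kinds of such functions. First, let $\Sigma$ be positive semidefinite with trace one. Taking $u\sim N(0,\Sigma)$ shows that $\sqrt{g^T\Sigma g}$ has cost at most $\sqrt{\pi/2}$. The choice $\Sigma=I/n$ gives the constant function $1$. Thus $|\mu[1]|\le3\pi\delta$ by (4), and

$$
\tfrac12\le\nu[1]\le\tfrac32. \tag{5}
$$

Second, let $\xi(t)=\mathbb E|t+Z|-|t|$ with $Z\sim N(0,1)$. This function is even and nonconstant, and $0\le\xi\le1$. For $u\sim N(0,I/n)$ we have $\xi(g^Ty)=\mathbb E|g^T(y+u)|-|g^Ty|$. So $\xi_y(g):=\xi(g^Ty)$ has cost at most $1+2\|y\|$.

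The matrix we study is

$$
Q_y=\mu\big[\xi_y(g)\,(gg^T-I)\big].
$$

To bound it from above, fix a positive semidefinite $H$ with $\|H\|_F=n^{-1/2}$. Then $\operatorname{tr}H\le1$, so

$$
z(g):=g^THg-\operatorname{tr}H\ge-1,\qquad \langle Q_y,H\rangle=\mu[\xi_yz].
$$

For $0\le t\le1$ we have $1+tz(g)=g^T\Sigma_tg$, where $\Sigma_t=tH+(1-t\operatorname{tr}H)I/n$ is positive semidefinite with trace one. Hence $\sqrt{1+tz(g)}$ has cost at most $\sqrt{\pi/2}$.

The main step is to approximate $z$ by these square roots, with an error dominated by the square of another combination of them. We construct linear combinations $U,V$ of the functions $z\mapsto\sqrt{1+tz}$, $0\le t\le1/2$, depending only on $A$, such that

$$
|z-U(z)|\le C_AV(z)^2,\qquad V(z)^2\le C_Az^{2A}\qquad(z\ge-1). \tag{6}
$$

Choose distinct $t_1,\dots,t_{2A}\in[0,1/2]$. Solve the Vandermonde system in which $\sum_i\alpha_it_i^r$ equals $2$ for $r=1$ and equals $0$ for the other $r\in\{0,\dots,2A-1\}$. Put $U(z)=\sum_i\alpha_i\sqrt{1+t_iz}$. Taylor's theorem on $[-1,1]$, and the bound $|U(z)|\le C_A\sqrt z$ for $z\ge1$, give

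$$
|z-U(z)|\le C_A\min(z^{2A},|z|).
$$

Let $V(z)$ be the $A$th forward difference of $t\mapsto\sqrt{1+tz}$ at $t=0$, with step $1/(2A)$. By the mean value theorem for differences,

$$
|V(z)|=c_A|z|^A(1+\tau z)^{1/2-A}\quad\text{for some }\tau=\tau(z)\in(0,1/2).
$$

Since $1+\tau z\ge1/2$, this proves the second inequality in (6). It also shows that $|V(z)|\ge c_A|z|^A$ on $[-1,1]$, and that $V$ has no zero in $[1,\infty)$. As $z\to\infty$, the ratio $V(z)/\sqrt z$ tends to the $A$th difference of $\sqrt t$, which is nonzero by the same theorem. Therefore $V(z)^2\ge c_A\min(z^{2A},|z|)$, and (6) follows.

We now use the fact that $\nu$ and $\gamma$ are positive measures. By (6) and $0\le\xi_y\le1$,

$$
\begin{aligned}
|\mu[\xi_yz]|&\le|\mu[\xi_yU(z)]|+C_A(\nu+\gamma)[V(z)^2]\\
&=|\mu[\xi_yU(z)]|+C_A\,\mu[V(z)^2]+2C_A\,\gamma[V(z)^2]\\
&\le C_A\delta(1+\|y\|)+C_A\,\gamma[z^{2A}].
\end{aligned}\tag{7}
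$$

In the last line, (4) was applied to the products $\xi_y\cdot U(z)$ and $V(z)\cdot V(z)$.

To estimate the remaining moment, write $z(g)=g^TH_0g$ with $H_0=H-(\operatorname{tr}H)I/n$. This matrix has trace zero and $\|H_0\|_F^2\le1/n$. A standard Gaussian vector can be written as $G=Rg$, with $g\sim\gamma$ independent of $R$ and $\mathbb ER^2=1$. Jensen's inequality and Gaussian hypercontractivity [10] give

$$
\gamma[z^{2A}]\le\mathbb E(G^TH_0G)^{2A}\le(2A-1)^{2A}\big(2\|H_0\|_F^2\big)^A\le C_An^{-A}\le C_A\delta.
$$

Apply (7) with $H$ proportional to the positive part of $Q_y$, and then to its negative part. We obtain

$$
\|Q_y\|_F^2\le C_A\,n\delta^2(1+\|y\|)^2\quad\text{for all }y\in\mathbb R^n. \tag{8}
$$

For the lower bound, we isolate the diagonal of a positive semidefinite kernel, as in the Welch bound [11]. Take $y\sim N(0,I/n)$. For $g,g'\in S$, the variables $g^Ty$ and $g'^Ty$ are standard Gaussians with correlation $t=g^Tg'/n$. Mehler's formula [10] gives

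$$
\mathbb E\,\xi_y(g)\xi_y(g')=\sum_{r\ge0}b_rt^r,
$$

where the $b_r$ are the squared Hermite coefficients of $\xi$. Also $\langle gg^T-I,g'g'^T-I\rangle=n^2t^2-n$. Consequently

$$
\mathbb E\|Q_y\|_F^2=n^2\sum_{r\ge0}b_rI_r,\qquad
I_r=\iint t^r\Big(t^2-\frac1n\Big)\,d\mu(g)\,d\mu(g'). \tag{9}
$$

Each $I_r$ is nonnegative, because $n^{r+2}I_r$ is the squared norm of the tensor $\mu[g^{\otimes r}\otimes(gg^T-I)]$.

Since $\xi$ is even and is not a polynomial, there is an even $r\ge4A$, depending only on $A$, with $b_r>0$. Put $q(t)=t^r(t^2-1/n)$. Then $q(1)\ge1/2$, and $q(t)\ge-n^{-2A-1}$ for all $t$. The mean $\bar q$ of $q(g^Tg'/n)$ over $g'\sim\gamma$ does not depend on $g$, and

$$
\bar q\le\mathbb E\,t^{r+2}\le(r+1)!!\,n^{-(r+2)/2}\le C_An^{-2A-1}.
$$

Using (5) and the Cauchy–Schwarz inequality, we find

$$
\begin{aligned}
I_r&=\sum_{a,a'}\lambda_a\lambda_{a'}\,q(g_a^Tg_{a'}/n)-(2\nu[1]-1)\bar q\\
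&\ge\frac12\sum_a\lambda_a^2-C_An^{-2A-1}\ \ge\ \frac1{8m}-C_A\frac{\delta^2}{n}.
\end{aligned}
$$

On the other hand, (8) and (9) give $I_r\le C_A\delta^2/n$. We have proved the following.

**Theorem 1.** *For every integer $A\ge1$ there is $c_A>0$ with the following property. If $n^{-A}\le\delta\le1/20$, $W\in\mathbb R^{m\times n}$, and $x\mapsto\rho(Wx)$ is $\delta$-accurate, then*

$$
m\ge c_A\,\frac{n}{\delta^2}.
$$

## III. Angle Distortion and Other Distance Laws

Theorem 4 of [2], whose conclusion is confirmed in [1], states that the cosine of the output angle of a Gaussian layer is close to $\cos\angle(x,y)+\psi(x,y)$. This condition does not mention output norms, so it looks weaker than (1). One could also allow a different distance law, and ask only that the layer treat all directions alike. Neither change reduces the order of the width.

**Corollary 2.** *Let $n^{-A}\le\delta\le\delta_0$ and $F(x)=\rho(Wx)$, with $W\in\mathbb R^{m\times n}$. Each of the following conditions implies $m\ge c_An/\delta^2$.*

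*(a) $F$ does not vanish on the unit sphere, and for all unit vectors $x,y$,*

$$
\big|\cos\angle(F(x),F(y))-\cos\angle(x,y)-\psi(x,y)\big|\le\delta.
$$

*(b) $\|W\|_F^2=n$, and on $\mathbb B\times\mathbb B$ the quantity $\|F(x)-F(y)\|^2$ is within $\delta$ of some function of $\|x\|$, $\|y\|$ and $x^Ty$.*

*Proof.* For (a) we may assume $n\ge3$, since for $n=2$ the ratio $n/\delta^2$ is bounded in terms of $A$. Let $x_0,\dots,x_5$ be consecutive vertices of a regular hexagon on a great circle. The identity $\rho(t)-\rho(-t)=t$ gives

$$
\sum_i(-1)^iF(x_i)=W(x_0+x_2+x_4)=0. \tag{10}
$$

The matrix $\Gamma=(2k(x_i,x_j))$ is the same for every such hexagon and every $n$. A vector $\alpha$ lies in its kernel exactly when $\sum_i\alpha_i\rho(g^Tx_i)$ vanishes identically. The even part of this function forces $\alpha_{i+3}=-\alpha_i$, and the odd part then forces $\alpha_0=\alpha_2=\alpha_4$. So the kernel is spanned by $((-1)^i)_i$.

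By (10), the vector $v=((-1)^i\|F(x_i)\|)_i$ lies in the kernel of the Gram matrix of the normalized outputs. That matrix is entrywise within $\delta$ of $\Gamma$, so $\|\Gamma v\|\le6\delta\|v\|$. Hence $v$ is within $C\delta\|v\|$ of the kernel of $\Gamma$, and the six output norms agree up to a factor $1+C\delta$.

Antipodal points lie on a common hexagon. Two unit vectors at angle at most $\pi/2$ have a common neighbor at angle $\pi/3$ from both. Thus all output norms on the sphere agree up to a factor $1+C\delta$. After rescaling $W$, the output inner products are within $C\delta$ of $k$ on the sphere, and by homogeneity on $\mathbb B$. The rescaled layer is $C\delta$-accurate, and Theorem 1 applies.

For (b), let $O$ be a uniformly random orthogonal matrix. Since $\sum_a\lambda_a=1$, we have $\mathbb E\|F(Ox)-F(Oy)\|^2=D(x,y)$. The function in (b) is therefore within $\delta$ of $D$. So $F$ is $2\delta$-accurate, and Theorem 1 applies again. ∎

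The shrinkage bounds in Corollary 2 of [1] behave differently. For $W=2^{-1/2}[I\ \ {-I}]^T$, with absolute values taken coordinatewise,

$$
\|F(x)-F(y)\|^2=\tfrac14\|x-y\|^2+\tfrac14\big\||x|-|y|\big\|^2 .
$$

This lies between $\frac14\|x-y\|^2$ and $\frac12\|x-y\|^2$, with only $2n$ neurons. The factor $\delta^{-2}$ is thus the price of making the shrinkage the same in all directions.

## IV. Reweighted Layers and Arbitrary Networks

We first record a standard chaining estimate. For $w=(x,y)\in\mathbb B\times\mathbb B$, put $|w|=\|x\|+\|y\|$. Let $\gamma_m$ be the empirical measure of $m$ independent samples $g_a\sim\gamma$, and let $\mu_0=\gamma_m-\gamma$. Norms $\|\cdot\|_2$ of functions are taken in $L_2(\gamma)$. Suppose that functions $u_w$ satisfy $u_0=0$ and

$$
\|u_w\|_2\le\varepsilon\le1,\qquad\|u_w-u_{w'}\|_2\le|w-w'|,\qquad\|u_w-u_{w'}\|_\infty\le R|w-w'|.
$$

Then

$$
\mathbb E\sup_w|\mu_0[u_w]|\le C\varepsilon\sqrt{\frac{n\log(2/\varepsilon)}m}+CR\,\frac{n\log(2/\varepsilon)}m. \tag{11}
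$$

To see this, consider $J$ functions with $L_2$ norms at most $s$ and sup norms at most $b$. Bernstein's inequality [12] bounds their expected largest deviation by $Cs\sqrt{\log(2J)/m}+Cb\log(2J)/m$. Take nets of $\mathbb B\times\mathbb B$ with radii $\varepsilon2^{-i}$, $i\ge0$, and log-cardinalities at most $Cn(i+\log(2/\varepsilon))$. Apply the bound to the first net and to the differences between successive nearest net points, and sum over $i$.

Let $f_w(g)=\rho(g^Tx)\rho(g^Ty)$. The inequality

$$
|f_w-f_{w'}|\le|g^T(x-x')|\,|g^Ty|+|g^Tx'|\,|g^T(y-y')|
$$

shows that $w\mapsto f_w$ has Lipschitz constant at most $\sqrt3$ in $L_2(\gamma)$ and at most $n$ in the sup norm.

For Gaussian $g$, these increments have subexponential norm at most $C|w-w'|$. The same chaining, with the subexponential Bernstein inequality, bounds the expected error of the Gaussian layer by $C(\sqrt{n/m}+n/m)$. So width $Cn/\delta^2$ suffices with probability $0.99$; compare [3].

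Gaussian weights also need this width at every accuracy $\delta\le1/20$. Indeed, (1) implies $\|M^TM-I\|\le2\delta$. The last $n-1$ entries of $M^TMe_1$ have squared norm $\|Me_1\|^2\chi^2_{n-1}/m$. Success with probability at least $1/2$ therefore requires $m\ge cn/\delta^2$.

We now improve on Gaussian weights by adjusting the lengths of the rows. The adjustment is a form of the method of control variates; see, for example, [13].

**Theorem 3.** *If $A\ge10$ and $0<\delta\le n^{-A}$, there is a $\delta$-accurate layer $x\mapsto\rho(Wx)$ of width*

$$
m\le C\,\frac{\log A}{A}\cdot\frac n{\delta^2}.
$$

*Proof.* Set $j=\lfloor A/10\rfloor$. Let $P$ be the orthogonal projection in $L_2(\gamma)$ onto polynomials of degree at most $j$, and let $Y_1,\dots,Y_N$ be an orthonormal basis of its range. Rotation invariance gives $\sum_iY_i^2=N$, so $\|Pf\|_\infty\le\sqrt N\|f\|_2$. Moreover $\max(n,j)\le N\le n^{2j}$, and hence $N^5\le1/\delta$. For a large absolute constant $C_0$, take

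$$
m=\Big\lceil\frac{C_0\,n\log(2j)}{j\delta^2}\Big\rceil\ge\frac{C_0N^4}{\delta}.
$$

Spherical harmonics of degree $i\ge2$ on $S$ have Laplace eigenvalue $i(i+n-2)/n\ge i$. Since $\gamma[\|\nabla f_w\|^2]\le4$, it follows that $\|f_w-Pf_w\|_2\le2/\sqrt j$.

Define

$$
p=\sum_i\mu_0[Y_i]\,Y_i,\qquad\lambda_a=\frac{1-p(g_a)}m,
$$

and let $\nu$ have mass $\lambda_a$ at $g_a$. Because $\gamma[pf]=\mu_0[Pf]$,

$$
\nu[f_w]-\gamma[f_w]=\mu_0[f_w-Pf_w]-\sum_i\mu_0[Y_i]\,\mu_0[Y_if_w]. \tag{12}
$$

We have $\mathbb E\|p\|_2^2\le N/m$. Apply (11) to $(f_w-Pf_w)/2$, with $\varepsilon=j^{-1/2}$ and $R=n+\sqrt{3N}$. Apply it also to each family $Y_if_w/(2n\sqrt N)$, with $\varepsilon=R=1$. By Markov's inequality, there is a sample for which $\|p\|_2\le2\sqrt{N/m}$ and

$$
\sup_w|\mu_0[f_w-Pf_w]|\le C\sqrt{\frac{n\log(2j)}{jm}}+\frac{CN^3}m,\qquad
\sum_i\sup_w|\mu_0[Y_if_w]|\le\frac{C(nN)^{3/2}}{\sqrt m}.
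$$

For this sample, $\|p\|_\infty\le2N/\sqrt m\le1$, so every $\lambda_a$ is nonnegative. The absolute value of (12) is at most

$$
C\sqrt{\frac{n\log(2j)}{jm}}+\frac{CN^4}m\le\frac\delta4
$$

when $C_0$ is large. The layer with rows $\sqrt{\lambda_a}\,g_a^T$ has inner products within $\delta/4$ of $k$, and is therefore $\delta$-accurate. ∎

Finally, we drop all restrictions on the architecture. Let $m_*(n,\delta)$ be the least $m$ for which some map $F:\mathbb B\to\mathbb R^m$ is $\delta$-accurate. We use the following rank bound, which was applied to the Gaussian kernel in [9].

**Theorem (Alon [14]).** *Suppose a real $J\times J$ matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\varepsilon$ in absolute value, where $J^{-1/2}\le\varepsilon<1/4$. Then its rank is at least $c\log J/(\varepsilon^2\log(1/\varepsilon))$.*

The matrix of $k$ on a large set of unit vectors is far from the identity. We obtain a nearly diagonal matrix from the fact that $\psi$ behaves like $|\theta|^3/(3\pi)$ near zero. The upper bound below treats low and high frequencies separately, a classical device in the theory of widths [15].

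**Theorem 4.** *For all $n\ge2$ and $0<\delta\le\delta_0$, with $\ell=\log(1/\delta)$,*

$$
c\,\ell^{-7}\,n\,\delta^{-\frac{2(n-1)}{n+5}}\ \le\ m_*(n,\delta)\ \le\ C\,\ell^{4}\,n\,\delta^{-\frac{2(n-1)}{n+5}}.
$$

*Proof.* Write $d=n-1$. For unit vectors, $k(x,y)=\kappa(x^Ty)$, where

$$
\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}.
$$

The Taylor coefficients of $\kappa$ are nonnegative, since $\kappa(0),\kappa'(0)>0$ and $\kappa''(t)=1/(2\pi\sqrt{1-t^2})$. They sum to $1/2$. So $\kappa$ is analytic and bounded by $1/2$ in the complex unit disc.

For the lower bound, translate a $\delta$-accurate map so that $F(0)=0$, which gives (2). Set

$$
h=\tfrac12\delta^{2/(d+6)},\qquad L=\lceil\log_2(1/\delta)\rceil.
$$

For a unit vector $x$, the set $\{y:\sin\angle(x,y)<h\}$ has normalized spherical measure

$$
\int_0^h\frac{s^{d-1}\,ds}{\sqrt{1-s^2}}\Big/\int_0^1\frac{s^{d-1}\,ds}{\sqrt{1-s^2}}\le h^d.
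$$

A maximal family of unit vectors $x_1,\dots,x_J$ whose pairwise angles have sine at least $h$ therefore has $J\ge h^{-d}$. Choose unit vectors $v_a\perp x_a$, and put $x_a(s)=x_a\cos s+v_a\sin s$.

Let $a\ne b$ and $\sigma=\sin\angle(x_a,x_b)\ge h$. For complex $s$ with $|s|\le h/4$,

$$
|x_a(s)^Tx_b|\le\sqrt{1-\sigma^2}\cosh\frac\sigma4+\sigma\sinh\frac\sigma4
\le\Big(1-\frac{\sigma^2}2\Big)\Big(1+\frac{\sigma^2}{16}\Big)+\frac{\sigma^2}3<1.
$$

By Cauchy's estimates, $k(x_a(s),x_b)$ is within $2^{-L}\le\delta$ of a polynomial of degree at most $L$ on $[-h/8,h/8]$.

On the diagonal,

$$
k(x_a(s),x_a)=\kappa(\cos s)=\frac{|s|^3}{6\pi}+r(s),
$$

where $r$ is a fixed function in $C^4[-1,1]$. Consider best uniform approximation on $[-h/8,h/8]$ by polynomials of degree at most $L$. The error for $|s|^3$ is at least $c(h/L)^3$, by Bernstein's theorem [16]. The error for $r$ is at most $C(h/L)^4$, by Jackson's theorem [17]. For small $\delta_0$, the error $E$ for $\kappa(\cos s)$ is thus at least $c(h/L)^3$.

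By Chebyshev's alternation theorem [17], there are points $s_i$ in this interval and weights $\alpha_i$, with $\sum_i|\alpha_i|=1$, that annihilate these polynomials and satisfy $\sum_i\alpha_i\kappa(\cos s_i)=E$. The matrix

$$
T_{ab}=\frac1E\Big\langle\sum_i\alpha_iF(x_a(s_i)),\,F(x_b)\Big\rangle
$$

has rank at most $m$. By (2), it differs entrywise from the identity by at most

$$
\frac{5\delta}{2E}\le\varepsilon:=C_1L^3\delta^{d/(d+6)},
$$

where $C_1\ge1$ is absolute. We have $\varepsilon\ge h^{d/2}\ge J^{-1/2}$ and $\varepsilon\ge\delta$. Also $\varepsilon\le C_1L^3\delta^{1/7}<1/4$ for small $\delta_0$. Since $\log J\ge d\log2$, Alon's theorem gives the lower bound.

For the upper bound, suppose first that $n\ge\ell$. Then $\delta^{-2}\le e^{12}\delta^{-2d/(d+6)}$, and the Gaussian layer suffices.

Now let $n<\ell$ and $j+1=\lfloor\delta^{-2/(d+6)}\rfloor$. The projection $P$ onto polynomials of degree at most $j$ has rank at most $2(j+1)^d$, because the square of the last coordinate can be eliminated on $S$. Let $\phi_x(g)=\rho(g^Tx)$. For a unit vector $x$, the variable $t=g^Tx/\sqrt n$ has density at most $C\sqrt n\,(1-t^2)^{-1/2}$. The Chebyshev coefficients of $\rho$ on $[-1,1]$ are $O(i^{-2})$. Hence, for all $x\in\mathbb B$,

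$$
\|\phi_x-P\phi_x\|_2^2\le\tau:=Cn^{3/2}(j+1)^{-3}.
$$

Take a $\delta$-net of $\mathbb B$ with at most $(3/\delta)^n$ points. By the Johnson–Lindenstrauss lemma [18], the residuals $\phi_x-P\phi_x$ on this net can be mapped into dimension $Cn\ell(1+\tau^2/\delta^2)$ with every inner product changed by at most $\delta$. Append the exact coordinates of $P\phi_x$ to these images.

Extend the resulting map to $\mathbb B$ by a continuous partition of unity supported within distance $2\delta$ of the net points. Since $k$ is Lipschitz, the inner products of the extension are within $C\delta$ of $k$. Its dimension is at most

$$
2(j+1)^d+Cn\ell\Big(1+\frac{n^3}{(j+1)^6\delta^2}\Big)\le Cn\ell^4\delta^{-2d/(d+6)}.
$$

Replacing $\delta$ by a small constant multiple of it completes the proof. ∎

## V. Discussions and Conclusions

Theorems 1 and 3 determine when the order of the Gaussian width can be improved for the layers considered in [1]. Along any sequence of pairs $(n,\delta)$ with $\delta\le1/20$, the least width is of order $n/\delta^2$ if and only if $\log(1/\delta)=O(\log n)$.

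Restricting a layer to a subspace extends the lower bound to any data set that contains the unit ball of that subspace, with $n$ replaced by its dimension. Since relative error implies additive error on $\mathbb B$, the factor $C_\delta$ in [4] must be at least of order $\delta^{-2}$, whatever weights are used.

Theorem 4 shows what depth, biases and other activations can add. When $n\ge\log(1/\delta)$, they reduce the output dimension by at most a power of $\log(1/\delta)$. In fixed dimension they can gain a power of $1/\delta$. Indeed, (4) with $f'=1$ shows that an accurate layer yields a sum of $m$ segments approximating a ball within a factor $1+C\delta$. By [5], such a layer needs $c(n)\delta^{-2(n-1)/(n+2)}$ neurons. The map in Theorem 4 has the smaller exponent $2(n-1)/(n+5)$. Being continuous, it can be approximated uniformly by a ReLU network with biases, a wide hidden layer and the same output dimension.

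Two gaps remain. We have not determined the rate at which the best constant $c_A$ tends to zero. We also do not know whether the lower bound $c_An/\delta^2$ holds without logarithmic loss for layers with biases or for arbitrary maps.
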